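\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremprime}{Theorem 2$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\mathrm{d}}

\begin{document}

\title{Robust Search with Expiring Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With free recall, a searcher who faces i.i.d.\ offers from an unknown distribution can guarantee $1/4$ of the optimal payoff under each prior and after each history, for every discount factor $\delta$. We ask what she can guarantee when offers expire after $m$ rounds and only her outside option lasts. We determine the answer up to a universal constant factor for every duration, discount factor, and range of values. When values are unbounded, we also find its exact limit as $m\to\infty$, which is below $1/4$ if and only if $\delta>2/3$. For unbounded values and $\delta$ near one, longer offers can be worse. The guarantee is of order $(1-\delta)^{1/2}$ both without recall and with very long-lived offers, and it peaks at order $(1-\delta)^{1/3}$ when $m$ is of order $(1-\delta)^{-1/3}$. The peak cannot be reached by rules that look only at the offers that are still open.

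\medskip
\noindent\emph{JEL Classification:} D83, D81, C44
\end{abstract}

\maketitle

\section{Introduction}

Imagine selling a house with no idea of what buyers are willing to pay. Bids come in one at a time, and each is valid for a week. Would you be better placed if they were valid for a month? A seller who knows the distribution of bids does not care, because she sets a reservation value and never returns to a bid that she has passed over. A seller who does not know the distribution cannot recognize a good bid when it arrives, so she depends on being able to go back.

\citet{SZ} show how much can be achieved by going back. They judge a decision rule by its \emph{performance ratio}, the fraction of the optimal payoff that it secures under every prior and after every history. With i.i.d.\ offers and free recall, stopping at a suitable random time and taking the best offer so far secures $1/4$, whatever the discount factor $\delta$. No rule does better when values are unbounded.

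We ask how long offers have to stay open for such a guarantee to be possible. We keep their model and criterion, except that each offer expires after $m$ rounds. The outside option remains available throughout. One would expect a duration well beyond $1/(1-\delta)$ to be about as good as free recall, and longer durations to be better than shorter ones. When values are unbounded and the searcher is patient, both expectations are wrong.

Our first result concerns long-lived offers with unbounded values. We find in closed form the limit of the best performance ratio as $m\to\infty$. It equals $1/4$ if and only if $\delta\le 2/3$. It is $0.086$ at $\delta=0.99$, and it is asymptotic to $\sqrt{1-\delta}$ as $\delta\to1$. So free recall is not the limit of long recall.

Our second result determines the best performance ratio up to a universal constant factor, simultaneously for all durations, discount factors, outside options, and upper bounds on values. For unbounded values, the ratio is of order $\sqrt{m(1-\delta)}$ until $m$ reaches $(1-\delta)^{-1/3}$. After that it falls. If $\delta\to1$ and $m^3(1-\delta)\to\infty$, it is asymptotically equal to
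\[
\max\left\{\frac{\ln\big(m^3(1-\delta)\big)}{m},\ \sqrt{1-\delta}\right\}.
\]
Thus a patient searcher has a best finite duration, and it yields a ratio of order $(1-\delta)^{1/3}$.

Both results come from one force. When the best open offer is about to expire and nothing comparable is left, a rule that guarantees a fraction $r$ must accept it with probability at least about $r$. Such forced decisions end the search too early for an observer who believes in a rare large prize. If offers are short-lived, forced decisions are frequent. If offers are long-lived, forced decisions are rare, but they can pile up. After a run of falling offers, the searcher faces one in each of the next $m$ rounds.

Our third result concerns stationary rules, which look only at the offers that are still open. Under free recall they are without loss. With expiring offers and unbounded values, their best ratio is of order $\min\{m(1-\delta),\sqrt{1-\delta}\}$, so they miss the peak entirely. Without recall they obtain order $1-\delta$, while a rule that compares new offers with expired ones obtains order $\sqrt{1-\delta}$.

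\subsection*{Related Literature}
The closest work is \citet{SZ}, whose results we cite by their numbers in the arXiv version. We take from them the criterion, the reduction from priors to single distributions, and the trade-off between waiting for a rare prize and collecting it. Their theorems assume free recall, and they observe that recall is immaterial if at most one value exceeds the outside option. The conclusion of their arXiv version states, without proof, that stationarity of robust rules extends to search without recall. Theorem~\ref{T:mem} shows that, in our formulation of that problem, it does not when values are unbounded and $\delta$ is close to one.

Bayesian search with offers that may lapse goes back to \citet{KS} and \citet{LP}. Secretary problems with a window of recall are studied by \citet{SD} and \citet{HK}. There performance is measured ex ante, so a longer window can only help. \citet{BBP} show that recall that eventually fades to nothing does not improve worst-case prophet inequalities. Their argument spaces the offers out with zeros, which costs nothing in the absence of discounting. Our mechanism is different: ex ante, long-lived offers preserve almost all of the guarantee $1/4$, and the loss appears only at later histories. \citet{AC} study search without priors over a finite menu with perfect recall, using ex-post regret.

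Our rules combine familiar devices. Accepting an offer that beats an initial sample comes from the secretary problem \citep{Ferguson}, and \citet{CDFS} use it for unknown i.i.d.\ distributions. Restarting in order to perform well from every date is standard in online learning \citep{HS}. Accepting just enough to be protected against a collapse of future offers, and using the geometric mean of the extreme values as a cutoff, are ideas of \citet{EFKT}.

\section{Model}

\subsection{Setting}
An individual has an outside option $x_0>0$. In rounds $t=1,2,\dots$ she receives offers $x_t$, drawn independently from a distribution $F$ on $X$ with a finite mean. We call $F$ an \emph{environment}. Either $X=[0,\bar x]$ with $\bar x\ge x_0$, or $X=\mathbb R_+$, in which case we write $\bar x=\infty$. The environment that always yields $0$ is denoted by $F_0$.

Offers have a \emph{duration} $m\in\{1,2,\dots\}$: offer $x_t$ can be accepted in rounds $t,\dots,t+m-1$. So $m=1$ is search without recall. The outside option does not expire. Given a history $h=(x_0,\dots,x_t)$, let
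\[
y(h)=\max\big(\{x_0\}\cup\{x_i: t-m<i\le t\}\big),\quad
y^+(h)=\max\big(\{x_0\}\cup\{x_i: t-m+1<i\le t\}\big),
\]
where $i\ge1$. These are the best value that is available now and the best known value that will still be available in the next round.

A \emph{decision rule} $p$ is a measurable map that assigns to each history the probability $p(h)$ of stopping and taking $y(h)$. Payoffs are discounted by $\delta\in(0,1)$, and never stopping yields zero. Throughout,
\[
\eps=1-\delta .
\]
We write $f\gtrsim g$ if $f\ge cg$ for a constant $c>0$ that depends on no parameter, and $f\asymp g$ if also $g\gtrsim f$.

\subsection{Performance Criterion}
When evaluating a rule at a history $h$, we call the current round $0$ and denote the new offers by $\xi_1,\xi_2,\dots$. We write $y_t$ and $y_t^+$ for the values of $y$ and $y^+$ in round $t$, and $\tau\in\{0,1,\dots,\infty\}$ for the round in which the rule stops. The payoff of the rule and the optimal payoff are
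\[
U_p(F,h)=\E_F[\delta^\tau y_\tau]\quad\text{and}\quad V(F,h)=\sup\nolimits_p U_p(F,h).
\]
A \emph{prior} $\mu$ is a finitely supported distribution over environments. If $h$ has positive probability under $\mu$, then $U_p(\mu,h)$ is the posterior mean of $U_p(F,h)$, and $V(\mu,h)=\sup_pU_p(\mu,h)$. The \emph{performance ratio} of $p$ and the \emph{dynamically robust performance ratio} are
\[
R_p=\inf_h\inf_\mu\frac{U_p(\mu,h)}{V(\mu,h)}\quad\text{and}\quad R^*_m=\sup\nolimits_pR_p ,
\]
where $\mu$ ranges over the priors under which $h$ has positive probability.

Let $c_F$ be the reservation value of $F$, defined by $\eps c_F=\delta\,\E_F\max\{\xi_1-c_F,0\}$. The following adapts Propositions 1 and 2 of \citet{SZ}.

\begin{proposition}\label{P:red}
We have $V(F,h)=\max\{y(h),c_F\}$. Moreover, $R_p$ is the infimum of $U_p(F,h)/V(F,h)$ over all histories $h$ and all environments $F$, whether or not $F$ can generate $h$.
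\end{proposition}

The proofs omitted from this section are in Appendix~\ref{A:A}.

\subsection{First Insights}

\subsubsection{Expiry forces stopping}
Under $F_0$, the optimal payoff is $y(h)$ and the rule's payoff is at most $p(h)y(h)+y^+(h)$. Hence every rule satisfies
\begin{equation}\label{E:force}
p(h)\ge R_p-y^+(h)/y(h).
\end{equation}
This constraint can apply many times in a row. Let $\bar x=\infty$, $w\ge x_0$, and $\theta\in(0,1)$. A \emph{cascade} is a history whose last $m$ offers are $w\theta^{-m},\dots,w\theta^{-1}$, in this order. After a cascade, as long as no new offer exceeds $w$, the rule stops with probability at least $R_p-\theta$ in each of the rounds $0,\dots,m-1$.

\subsubsection{Rare prizes force waiting}
Fix a history and a finitely supported environment $G$. Let $\E_{t,z}$ and $\Prob_{t,z}$ refer to the process in which $\xi_t=z$ and all other new offers are drawn from $G$.

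\begin{lemma}\label{L:prize}
Let $\bar x=\infty$. For each rule $p$, history $h$, and finitely supported $G$,
\[
R_p\ \le\ \sup_z\ \eps\sum_{t\ge1}\E_{t,z}\big[\delta^{\tau-1}\one\{t\le\tau<t+m\}\big]\ \le\ 1-\E_G[\delta^\tau].
\]
\end{lemma}

In particular, a rule with performance ratio $r$ must search for at least $r/\eps$ more rounds in expectation, after every history and in every such environment.

\subsubsection{Constant rules}
A \emph{constant rule} stops with the same probability $q$ after each history. Its expected discount $\E[\delta^\tau]$ is
\[
a(q)=\frac{q}{1-\delta(1-q)} .
\]
The function $a$ is an increasing bijection of $[0,1]$. It equals $1/2$ at $\bar q=(1-\delta)/(2-\delta)$, the stopping probability used by \citet{SZ}.

\begin{proposition}\label{P:const}
Let $\beta=\delta(1-q)$. The constant rule $q$ satisfies $U_q(F,h)\ge qy(h)$ and $U_q(F,h)\ge a(q)(1-a(q))(1-\beta^m)c_F$. Hence
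\[
R_q\ge\min\big\{q,\ a(q)(1-a(q))(1-\beta^m)\big\}.
\]
\end{proposition}

At the initial history, the rule $\bar q$ also earns at least $x_0/2$. So ex ante it secures $(1-\delta^m)/4$ of the optimum, which is nearly its guarantee under free recall when $m$ is large.

\section{Long-Lived Offers}

We now show that a patient individual cannot keep this guarantee at later histories. Define
\[
\rho_\infty(\delta)=
\begin{cases}
1/4, & \text{if }\delta\le2/3,\\[4pt]
\dfrac{\sqrt{(1-\delta)(1+3\delta)}-(1-\delta)(1+2\delta)}{2\delta^2}, & \text{if }\delta>2/3.
\end{cases}
\]

\begin{theorem}\label{T:long}
Let $\bar x=\infty$. For each duration $m$,

(a) the constant rule $q^*=\max\{\bar q,\rho_\infty(\delta)\}$ has performance ratio at least $(1-\delta^m)\rho_\infty(\delta)$;

(b) no rule has performance ratio above $\min\{1/4,\ \rho_\infty(\delta)+\delta^m\}$.

Hence $\lim_{m\to\infty}R_m^*=\rho_\infty(\delta)$, and this limit is below $1/4$ if and only if $\delta>2/3$.
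\end{theorem}

The threshold $2/3$ has a simple explanation. To secure $1/4$ after a cascade, the individual must stop with probability at least $1/4$ in each round. To secure $1/4$ against rare prizes, she must not stop faster than the rule $\bar q$. The two demands are compatible exactly when $\bar q\ge1/4$. Table~\ref{Tab:1} shows the size of the loss when they are not.

\begin{table}[!htb]
\[
\begin{array}{r|cccccc}
\delta & \le 2/3 & 0.8 & 0.9 & 0.95 & 0.99 & 0.999\\ \hline
\rho_\infty(\delta) & 0.25 & 0.238 & 0.203 & 0.163 & 0.086 & 0.030
\end{array}
\]
\caption{\small The limit of $R_m^*$ as $m\to\infty$ for unbounded values.}\label{Tab:1}
\end{table}

\begin{remark}
It matters that expiry dates are known. Suppose instead that each open offer is withdrawn independently with probability $\eta$ after each round, without notice. The best of $y(h),\xi_1,\dots,\xi_t$ is then available in round $t$ with probability at least $(1-\eta)^t$. The proof of Proposition~\ref{P:const}, with $m=\infty$ and $\beta=\delta(1-\bar q)(1-\eta)$, shows that the rule $\bar q$ earns at least $\bar qy(h)/(1-\beta)$ and at least $\eps\bar q\beta c_F/(\delta(1-\beta)^2)$. As $\eta\to0$, these bounds tend to $y(h)/2$ and $c_F/4$. So in that model the guarantee $1/4$ is recovered for every $\delta$.
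\end{remark}

\subsection{Proof of Theorem \ref{T:long}}
We first show that
\begin{equation}\label{E:maxmin}
\rho_\infty(\delta)=\max_{q\in[0,1]}\min\{q,\ a(q)(1-a(q))\},
\end{equation}
with the maximum attained at $q^*$. If $\delta\le2/3$, then $\bar q\ge1/4$ and the claim is clear. If $\delta>2/3$, then $\bar q<1/4$. On $[\bar q,1]$ the function $a(1-a)$ strictly decreases from $1/4$ to $0$, so the maximum is attained at its unique fixed point in that interval, which lies below $1/4$. The fixed point solves $(\eps+\delta q)^2=\eps(1-q)$, whose positive root is $\rho_\infty(\delta)$. This proves \eqref{E:maxmin}, and part (a) follows from Proposition~\ref{P:const}.

For part (b), consider any rule with $r=R_p>0$. Let $\alpha(h)$ be the value of $\E_{F_0}[\delta^\tau]$ at history $h$, and let $A=\sup_h\alpha(h)$. Apply Lemma~\ref{L:prize} with $G=F_0$. Since only zeros follow the prize, the $t$-th term of the sum is at most $\delta^{t-1}\Prob_{F_0}(\tau\ge t)A$. Hence $r\le A(1-\alpha(h))$ for all $h$, and so
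\[
r\le A(1-A)\le1/4 .
\]
Next, let $h$ be a cascade with $\theta<r$. Under $F_0$ the rule stops with probability at least $r-\theta$ in each of the first $m$ rounds, so $\alpha(h)\ge a(r-\theta)-\delta^m$. Letting $\theta\to0$ gives $A\ge a(r)-\delta^m$.

Define $q$ by $a(q)=\max\{A,a(r)\}$. Then $q\ge r$ and $|a(q)-A|\le\delta^m$. Therefore $a(q)(1-a(q))\ge A(1-A)-\delta^m\ge r-\delta^m$. By \eqref{E:maxmin}, $\rho_\infty(\delta)\ge r-\delta^m$.\qed

\section{Offers of Any Duration}

For shorter durations, constant rules are inadequate, because a prize is likely to expire before the rule happens to stop. The individual has to recognize a prize when she sees one.

\subsection{Record Rules}
Fix a target $s\in(0,1/3]$ and an integer $L\ge1$. Divide the rounds $1,2,\dots$ of the whole search into consecutive blocks of length $L$. Rank offers by value, and break ties by independent uniform tags that the individual attaches to offers as they arrive. In each block after the first, the \emph{record round} is the first round, if there is one, whose offer outranks all offers of the previous block.

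In each round, the \emph{record rule} tosses three independent coins and stops if at least one of them succeeds. The success probabilities are:
\begin{enumerate}
\item[(i)] $\eps$, which limits delay;
\item[(ii)] $s(y-y^+)/(y-sy^+)$, which protects value that is about to expire;
\item[(iii)] $1/3$ in a record round and $0$ otherwise, which collects prizes.
\end{enumerate}
A block has at most one record round, so even a run of ever better offers cannot make the third coin end the search quickly.

The tags are only a randomization device. Formally, $p(h)$ is the probability that this procedure stops at $h$, given that it has not stopped earlier along $h$. A payoff bound that holds for all values of the past tags therefore holds for $p$.

Define
\[
n=\min\{m,\ 1+\ln(\bar x/x_0)\}\quad\text{and}\quad\gamma=\min\{1,\ \eps m\}.
\]
Here $n$ measures how many substantial drops in value can be pending at once, and $\gamma$ is the duration of an offer relative to the individual's horizon, capped at one.

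\begin{proposition}\label{P:record}
The record rule has performance ratio at least
\[
\min\left\{s,\ \frac{\eps L}{14}\,\delta^{9L}\exp\left(-\frac{s}{1-s}\min\Big\{3L,\ n+\frac{6L}{m}\Big\}\right)\right\}.
\]
\end{proposition}

The proof is in Appendix~\ref{A:record}.

\subsection{Dynamically Robust Performance}

\begin{theorem}\label{T:gen}
For all $m\ge1$, $\delta\in(0,1)$, $x_0>0$, and $\bar x\in[x_0,\infty]$,
\[
R_m^*\ \asymp\ \max\left\{\sqrt{\eps},\ \sqrt{\frac{x_0}{\bar x}},\ \frac{\ln(1+n\sqrt\gamma)}{n}\right\}.
\]
\end{theorem}

The constants in our upper and lower bounds are far apart, and we have not optimized them. For unbounded values, we obtain the exact asymptotics over the whole range of durations beyond the peak.

\begin{theoremprime}
Let $\bar x=\infty$. Along any sequence of parameters with $\eps\to0$ and $\eps m^3\to\infty$,
\[
R_m^*=(1+o(1))\max\left\{\sqrt\eps,\ \frac{\ln(\eps m^3)}{m}\right\}.
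\]
\end{theoremprime}

The proofs are in Appendices~\ref{A:gen} and~\ref{A:sharp}.

Here is the idea for $\bar x=\infty$. Take a rule with performance ratio $r$ and start it after a cascade. It spends at most $1/r$ rounds in the cascade in expectation, and it gets through with probability at most $e^{-rm}$. Suppose that moderately good offers arrive about once in $m$ rounds. A constant fraction of them expire without a replacement, so a rule that gets through lasts for at most about $m/r$ further rounds. By Lemma~\ref{L:prize}, the total must be at least $r/\eps$. Appendix~\ref{A:dur} turns this into the inequality
\begin{equation}\label{E:key}
r^2\le\eps\big(1+e\,m\,e^{-rm}\big).
\end{equation}
The factor $m$ is the benefit of a longer duration, and the factor $e^{-rm}$ is its cost. Their product is largest at $m=1/r$. Conversely, a record rule collects a prize with constant probability if the prize arrives at a typical moment of its search, so the length of the search is all that matters, up to a constant factor.

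\begin{corollary}\label{C:peak}
Let $\bar x=\infty$. Then $\eps^{1/3}\lesssim\sup_mR_m^*\le(5\eps/4)^{1/3}$. For $\delta$ close enough to one, the supremum is attained, and every maximizer satisfies $m\asymp\eps^{-1/3}$. In particular, $R_m^*$ is then not monotone in $m$.
\end{corollary}

\begin{proof}
As $e\,m\,e^{-rm}\le1/r$ and $r\le1/4$, inequality \eqref{E:key} gives $r^3\le5\eps/4$. For $m=\lceil\eps^{-1/3}\rceil$ we have $m\sqrt\gamma\ge1$, so $R_m^*\gtrsim\eps^{1/3}$ by Theorem~\ref{T:gen}. Now let $\eps\to0$. If $\eps m^3\to0$, then $R_m^*\lesssim\sqrt{\eps m}=o(\eps^{1/3})$ by Theorem~\ref{T:gen}. If $\eps m^3\to\infty$, then $R_m^*=o(\eps^{1/3})$ by Theorem~2$'$. So, for small $\eps$, all durations that achieve at least half of the supremum have $\eps m^3$ in a fixed compact subset of $(0,\infty)$.
\end{proof}

Theorem~\ref{T:gen} also shows how much depends on the range of values. Let $\ell=1+\ln(\bar x/x_0)$ be finite. For $m\ge\max\{\ell,1/\eps\}$, the ratio is of order $\sqrt\eps+\ln(1+\ell)/\ell$. So a very patient individual loses an almost logarithmic factor in $\bar x/x_0$ relative to free recall. A pronounced peak, in contrast, needs a very wide range: if $\ell\le\eps^{-1/3}$, the expression in Theorem~\ref{T:gen} is increasing in $m$ up to a constant factor.

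\section{Necessity to Remember}

A record rule consults offers that expired long ago and no longer affect any payoff. This may seem pointless, since by Proposition~\ref{P:red} no history rules out any environment. But although the history up to the moment of evaluation is arbitrary, the offers that follow it are a sample from the environment under which the rule is being judged. A rule that keeps restarting can learn from them.

Say that a rule has \emph{memory} $K\ge m$ if, at all histories with at least $K$ offers, its stopping probability is a fixed function of the last $K$ offers. A rule is \emph{stationary} if it has memory $m$, so it depends only on the open offers and their ages. Let $R_m^{\mathrm{st}}$ be the supremum of $R_p$ over stationary rules.

\begin{theorem}\label{T:mem}
Let $\bar x=\infty$. Then

(a) every rule with memory $K\ge m$ has performance ratio at most $28K\eps$;

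(b) $\frac17\min\{\eps m,\sqrt\eps\}\le R_m^{\mathrm{st}}\le28\min\{\eps m,\sqrt\eps\}$;

(c) without recall, $R_1^{\mathrm{st}}=\eps/(1+\sqrt\eps)^2$.
\end{theorem}

The proof is in Appendix~\ref{A:C}.

For $m\le\eps^{-1/3}$, part (a) shows that memory of order at least $\sqrt{m/\eps}$ is needed to come within a constant factor of $R_m^*$. This is the order of the block length used to prove Theorem~\ref{T:gen}. Table~\ref{Tab:2} summarizes the comparison.

\begin{table}[!htb]
\[
\begin{array}{l|cccc|c}
 & m=1 & m\asymp\eps^{-1/3} & m\asymp\eps^{-1/2} & m\to\infty & \text{free recall}\\ \hline
\text{all rules} & \eps^{1/2} & \eps^{1/3} & \eps^{1/2}\ln(1/\eps) & \eps^{1/2} & 1/4\\
\text{stationary rules} & \eps & \eps^{2/3} & \eps^{1/2} & \eps^{1/2} & 1/4
\end{array}
\]
\caption{\small Order of the best performance ratio for unbounded values as $\eps\to0$. The last column is exact and is Theorem 2 of \citet{SZ}.}\label{Tab:2}
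\end{table}

\section{Conclusion}

Under free recall, the robust guarantee does not depend on patience, because a more patient individual can simply slow down. Expiry dates take that freedom away. With unbounded values, no finite duration restores a guarantee that is uniform in the discount factor, even if the duration is tailored to the discount factor.

The analysis also shows that, under a criterion that applies after every history, having more options can lower the guarantee. An open offer is something that the individual may use, but it is also something that she may be blamed for losing.

We have not found the sharp constant for durations of order $(1-\delta)^{-1/3}$ or shorter. Doing so appears to require solving a secretary problem in which the rule must do well from every starting date.

\appendix

\section{Preliminary Results}\label{A:A}

\subsection{Proof of Proposition \ref{P:red}}
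With free recall and best-so-far value $y$, the optimal payoff is $\max\{y,c_F\}$ \citep{Weitzman}. This bounds $V(F,h)$ from above. The bound is attained either by stopping at once or by accepting the first new offer of at least $c_F$ on arrival, which yields $c_F$.

For a prior $\mu$, the payoff $U_p(\mu,h)$ is the posterior mean of $U_p(F,h)$, while $V(\mu,h)$ is at most the posterior mean of $V(F,h)$. So it suffices to consider single environments that can generate $h$.

Now take any $F$. Replace each new offer, independently with probability $\eta$, by a uniformly chosen entry of $h$. The resulting environment can generate $h$. The replacement changes the payoff of any rule by at most $\sum_t\delta^t\,t\eta\,(\max h+t\,\E_F\xi_1)$, which vanishes as $\eta\to0$. So both $U_p$ and $V$ converge to their values under $F$.\qed

\subsection{Proof of Lemma \ref{L:prize}}
Let $S$ be the supremum in the statement, and let $\bar w$ be an upper bound on $y(h)$ and on the support of $G$. Obtain $F$ from $G$ by replacing each offer with $z=\sigma^{-2}$, independently with probability $\sigma$. The accepted value exceeds $\bar w$ only if some $\xi_t$ was replaced and $t\le\tau<t+m$. Given that $\xi_t$ was replaced, another replacement before round $t+m$ has probability at most $(t+m)\sigma$. Hence
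\[
U_p(F,h)\le\bar w+\sigma z\Big(\frac{\delta S}{\eps}+\sigma\sum_{t\ge1}(t+m)\delta^t\Big).
\]
Waiting for a replacement shows that $V(F,h)\ge\delta\sigma z/(\eps+\delta\sigma)$. As $\sigma\to0$ we have $\sigma z\to\infty$, so $R_p\le S$.

The event $\{\tau\ge t\}$ does not depend on $\xi_t$. Therefore $S\le\eps\sum_{t\ge1}\delta^{t-1}\Prob_G(\tau\ge t)=1-\E_G[\delta^\tau]$.\qed

\subsection{Proof of Proposition \ref{P:const}}
Let $Y_t=\max\{\xi_1,\dots,\xi_t\}$ with $Y_0=0$, and let $M_t=\E_FY_t$ and $\Delta_t=M_t-M_{t-1}$.

\begin{lemma}\label{L:cheb}
For each weakly decreasing sequence $g_t\in[0,1]$,
\[
\sum_{t\ge1}\delta^tg_t\Delta_t\ \ge\ c_F\,\eps\sum_{t\ge1}\delta^{t-1}g_t .
\]
In particular, $M_N\ge N\eps\delta^{N}c_F$ for each $N\ge1$.
\end{lemma}

\begin{proof}
For each round $T$ we have $\delta^T\xi_T\le\sum_t\delta^t(Y_t-Y_{t-1})$. Taking $T$ to be the first round with $\xi_T\ge c_F$ gives $c_F\le\sum_t\delta^t\Delta_t$. The sequence $\Delta_t=\int_0^\infty F(v)^{t-1}(1-F(v))\,\df v$ is weakly decreasing. Two decreasing sequences have nonnegative covariance under the probability weights $\eps\delta^{t-1}$, which gives the first claim. For the second, take $g_t=\one\{t\le N\}$.
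\end{proof}

The constant rule stops at once with probability $q$, so $U_q(F,h)\ge qy(h)$. In round $t$ it has $\min\{t,m\}$ new offers to choose from. Thus
\[
U_q(F,h)\ge\sum_{t\ge1}q\beta^tM_{\min\{t,m\}}=a(q)\sum_{t=1}^m\beta^t\Delta_t
\ge a(q)\,\frac{\eps(1-q)}{1-\beta}\,(1-\beta^m)\,c_F ,
\]
by Lemma~\ref{L:cheb} with $g_t=(1-q)^t\one\{t\le m\}$. Finally, $\eps(1-q)/(1-\beta)=1-a(q)$.\qed

\section{Offers of Any Duration}

\subsection{Proof of Proposition \ref{P:record}}\label{A:record}
Fix an environment $F$, a history $h$, and the tags of the offers in $h$. Write $s'=s/(1-s)$ and $\Lambda=\min\{3L,n+6L/m\}$. We compare the rule's payoff first with $y(h)$ and then with $c_F$.

\emph{Step 1. The payoff is at least $sy(h)$.} In a given round, let $u=y^+/y$. The second coin fails with probability $(1-s)/(1-su)$. As $su\le1/2$, we have $\delta(1-\delta su)\le1-su$. So the stopping probability $p$ in this round satisfies
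\[
(1-p)(1-\delta su)\le\delta\,\frac{1-s}{1-su}\,(1-\delta su)\le1-s .
\]
Equivalently, $sy\le py+(1-p)\delta sy^+$. Since $y_{t+1}\ge y_t^+$ and $\delta^t\E_Fy_t\to0$, iterating this inequality proves the claim.

\emph{Step 2. Surviving the second coin.} Let $\lambda_t=1-y_t^+/y_t$, so $0\le\lambda_t\le\min\{1,\ln(y_t/y_t^+)\}$. In round $t$, the second coin fails with probability $1/(1+s'\lambda_t)\ge e^{-s'\lambda_t}$.

Let $\tilde y_t$ be the best entry of $h$ that is still available in round $t$. For $t\le m-1$, no new offer expires at the end of round $t$, so $y_t/y_t^+\le\tilde y_t/\tilde y_{t+1}$. Hence
\[
\lambda_0+\dots+\lambda_{m-1}\le\min\{m,\ln(\bar x/x_0)\}\le n .
\]
For $i\ge m$, we have $\lambda_i>0$ only if $\xi_{i-m+1}$ has the highest rank among $\xi_{i-m+1},\dots,\xi_i$. This event has probability $1/m$. Let $D_t$ be the number of rounds $i\in\{m,\dots,t-1\}$ in which it occurs. For $t\le3L$ we obtain
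\[
\lambda_0+\dots+\lambda_{t-1}\le\Lambda_t:=\min\{3L,\ n+D_t\},\qquad\E D_t\le3L/m .
\]

\emph{Step 3. Collecting the best offer.} Let $B_1=\{j+1,\dots,j+L\}$ and $B_2=\{j+L+1,\dots,N\}$ be the first two blocks that start after round $0$. Here $0\le j<L$ and $N=j+2L<3L$. At most two record rounds occur in rounds $0,\dots,j+L$.

For $t\in B_2$, let $E_t$ be the event that $\xi_t$ has the highest rank among $\xi_1,\dots,\xi_N$. Let $C_t$ be the event that the highest ranked of $\xi_{j+1},\dots,\xi_{t-1}$ lies in $B_1$. On $E_t\cap C_t$, round $t$ is the record round of $B_2$ and $y_t\ge Y_N$. Given any offers and tags in this event, the rule stops exactly in round $t$ with probability at least
\[
\delta^t\,e^{-s'\Lambda_t}\,(2/3)^2\,(1/3).
\]

The ranking of $\xi_1,\dots,\xi_N$ is uniformly distributed and independent of $Y_N$. The pair $(C_t,\Lambda_t)$ depends only on the relative ranking of $\xi_1,\dots,\xi_{t-1}$, so it is independent of $E_t$. We have $\Prob(E_t)=1/N$ and $\Prob(C_t)\ge1/2$. Therefore $\E[D_t\mid C_t]\le6L/m$ and $\E[\Lambda_t\mid C_t]\le\Lambda$. By Jensen's inequality, $\E[\one_{C_t}e^{-s'\Lambda_t}]\ge e^{-s'\Lambda}/2$.

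Summing the discounted payoffs over $t\in B_2$ and using Lemma~\ref{L:cheb}, the rule earns at least
\[
L\cdot\frac{M_N}{N}\cdot\delta^{6L}\cdot\frac4{27}\cdot\frac{e^{-s'\Lambda}}2\ \ge\ \frac{\eps L}{14}\,\delta^{9L}e^{-s'\Lambda}c_F .
\]
Together with Step 1 and Proposition~\ref{P:red}, this completes the proof.\qed

\subsection{How Long a Robust Rule Can Search}\label{A:dur}
The next lemma allows for cascades that are shorter than $m$ and fall slowly, as is needed when values are bounded.

\begin{lemma}\label{L:dur}
Let $r=R_p>0$, $w>x_0/r$, $\theta\in(0,1)$, and $k\in\{0,\dots,m\}$. Put $v_t=w\theta^{t-k}$ and $b=(1-\theta)r$, and suppose that $v_0\le\bar x$. Let the last $m$ offers of $h$ be $v_0,\dots,v_{k-1},0,\dots,0$. Let $G$ yield $w$ with probability $1/m$ and $0$ otherwise. Then, at history $h$,
\[
1-\E_G[\delta^\tau]\le\frac1{1-\theta}\left(\frac\eps b+\frac{e\,\gamma\,e^{-bk}}{r-x_0/w}\right).
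\]
\end{lemma}

\begin{proof}
For $t\le k$, let $h_t$ be the random history in round $t$, and let $u_t=U_p(G,h_t)/v_t$. No value above $v_t$ is available from round $t$ on, so $u_t\le1$. For $t<k$ we have $y_t=v_t$. Hence $u_t\ge r$ and
\[
1-u_t=(1-p(h_t))\,\E_G[1-\delta\theta u_{t+1}\mid h_t].
\]
Let $Z_t=\E_G[\one\{\tau\ge t\}(1-u_t)]$. Then, for $t<k$,
\[
Z_t\ \ge\ \E_G[\one\{\tau\ge t+1\}(1-\theta u_{t+1})]\ \ge\ (1-\theta)\,\Prob_G(\tau\ge t+1).
\]
For $u\in[r,1]$ we have $1-u\le(1-(1-\theta)u)(1-\theta u)\le(1-b)(1-\theta u)$. So the first inequality above gives $Z_{t+1}\le(1-b)Z_t$ whenever $t+1<k$. If $k\ge1$, then also $Z_0\le1-r\le1-b$. It follows that
\begin{equation}\label{E:surv}
\Prob_G(\tau\ge t)\le\frac{(1-b)^t}{1-\theta}\qquad\text{for }0\le t\le k .
\end{equation}

Now consider the rounds in which the offers received after round $k$ complete the pattern $(w,0,\dots,0)$ of length $m$. Occurrences of this pattern cannot overlap. So they form a renewal process whose mean gap is the reciprocal of the pattern's probability, $m(1-1/m)^{-(m-1)}\le em$ (the gap is $1$ if $m=1$). In each such round $y=w$ and $y^+=x_0$, so by \eqref{E:force} the rule stops with probability at least $r-x_0/w$. Hence
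\begin{equation}\label{E:after}
\E_G[\tau-k\mid\tau\ge k]\le\frac{em}{r-x_0/w}
\end{equation}
whenever $\Prob_G(\tau\ge k)>0$. Finally,
\[
1-\delta^\tau\le\eps\min\{\tau,k\}+\one\{\tau\ge k\}\min\{1,\eps(\tau-k)\}.
\]
By \eqref{E:surv}, the first term has mean at most $\eps/((1-\theta)b)$. By \eqref{E:after}, the second has mean at most $\Prob_G(\tau\ge k)\,e\gamma/(r-x_0/w)$. Applying \eqref{E:surv} once more proves the lemma.
\end{proof}

If $\bar x=\infty$, take $k=m$, combine Lemmas~\ref{L:prize} and~\ref{L:dur}, and let $\theta\to0$ and $w\to\infty$. Since $\gamma\le\eps m$, this proves \eqref{E:key}.

\subsection{Proof of Theorem \ref{T:gen}}\label{A:gen}
Write $\hat x=x_0/\bar x$ and $\psi=\ln(1+n\sqrt\gamma)/n$. Note that $\psi\le\sqrt\gamma\le1$.

\emph{Upper bound.} We show that $r=R_p\le28\max\{\sqrt\eps,\sqrt{\hat x},\psi\}$ for each rule $p$. It suffices to treat $\bar x<\infty$, because a rule for unbounded values can be restricted to $[0,\bar x]$ for arbitrarily large $\bar x$. We may also assume that $r\ge8\sqrt\eps$ and $r\ge4\sqrt{\hat x}$. In particular, $\delta\ge1/2$.

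Let $\theta=1/2$ and $w=2x_0/r$, so $w\le r\bar x/8$. Let $k$ be the largest integer in $\{0,\dots,m\}$ with $2^kw\le r\bar x/8$. Take $h$ and $G$ from Lemma~\ref{L:dur}, and obtain $F$ from $G$ by replacing each offer with $\bar x$, independently with probability $\eps$. Waiting for a replacement gives $V(F,h)\ge\delta\bar x/(1+\delta)\ge\delta\bar x/2$. Conditioning on the round of the first replacement gives
\[
U_p(F,h)\le2^kw+\bar x\sum_{t\ge1}\delta^t\eps\,\Prob_G(\tau\ge t)\le\frac{r\bar x}8+\delta\bar x\big(1-\E_G[\delta^\tau]\big).
\]
Hence, by Lemma~\ref{L:dur},
\[
r\le\frac r2+\frac8r\big(\eps+e\gamma e^{-rk/2}\big).
\]
As $16\eps\le r^2/4$, we obtain $r^2\le64\gamma e^{-rk/2}$.

We claim that $r(n-k)\le5$. This is clear if $k=m$. Otherwise
\[
k+1>\log_2\frac{r^2}{16\hat x}\ge\ln\frac{r^2}{16\hat x},
\]
so $r(n-k)\le r\big(2+\ln16+2\ln(1/r)\big)$. The right-hand side is increasing on $(0,1]$ and is below $5$ at $r=1$, which proves the claim.

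Consequently, $re^{rn/4}\le8e^{5/4}\sqrt\gamma\le28\sqrt\gamma$. For $u=rn/28$ this gives $e^u-1\le ue^u\le n\sqrt\gamma$. Thus $r\le28\psi$.

\emph{Lower bound.} If $\eps\ge1/2$, then by Proposition~\ref{P:const} the constant rule $q=1/2$ has ratio at least $\eps/4\ge1/8$, which suffices. Let $\eps<1/2$. Then $\delta^{1/\eps}\ge1/4$, so
\begin{equation}\label{E:disc}
\delta^{9L}\gtrsim1\quad\text{whenever }\eps L\le2 .
\end{equation}
We give one rule for each of the three terms.

First, take the record rule with $s/(1-s)=\sqrt\eps/2$ and $L=\lceil\eps^{-1/2}\rceil$. Then $\sqrt\eps\le\eps L\le2\sqrt\eps$ and $3Ls/(1-s)\le3$. Proposition~\ref{P:record} gives $R_m^*\gtrsim\sqrt\eps$.

Second, take the record rule with $s/(1-s)=\psi/2$ and $L=\lceil\sqrt\gamma/\eps\rceil$. Then $\psi/3\le s\le1/3$ and $\sqrt\gamma\le\eps L\le2\sqrt\gamma$. Moreover,
\[
\frac\psi2\cdot\frac{6L}m\le\frac{6\gamma}{\eps m}\le6
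\quad\text{and}\quad
\eps Le^{-\psi n/2}\ge\sqrt\gamma\,e^{-\psi n/2}=\frac{e^{\psi n/2}-e^{-\psi n/2}}n\ge\psi .
\]
Proposition~\ref{P:record} gives $R_m^*\gtrsim\psi$.

Third, suppose that $\bar x<\infty$, and let $v=\sqrt{x_0\bar x}$. Consider the rule $p$ that stops surely if $y\ge v$ and with probability $\eps$ otherwise. If $y(h)\ge v$, its payoff ratio is at least $v/\bar x=\sqrt{\hat x}$. If $y(h)<v$ and $c_F\le v$, it earns at least $a(\eps)x_0\ge x_0/2$, so its payoff ratio is at least $\sqrt{\hat x}/2$. If $y(h)<v<c_F$, let $\sigma=\Prob_F(\xi_1\ge v)$ and $B=\E_F[\xi_1\one\{\xi_1\ge v\}]$. Then $B\ge\sigma v$, and $B\ge\eps c_F\ge\eps v$ by the definition of $c_F$. Therefore
\[
U_p(F,h)\ge\sum_{t\ge1}\delta^{2t}(1-\sigma)^{t-1}B\ge\frac{\delta^2B}{2\eps+\sigma}\ge\frac v{12},
\]
while $V(F,h)\le\bar x$. So $R_m^*\ge\sqrt{\hat x}/12$.\qed

\subsection{Proof of Theorem 2$'$}\label{A:sharp}
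Let $d=\ln(\eps m^3)$ and $\phi=\max\{\sqrt\eps,d/m\}$. Then $d\to\infty$, and $\phi\to0$ because $d\le3\ln m$. Fix $\eta\in(0,1)$.

If some rule has ratio $r\ge(1+\eta)\phi$, then dividing \eqref{E:key} by $r^2$ and using $r\ge d/m$ gives
\[
1\le(1+\eta)^{-2}+e\,\eps m^3e^{-d}/d^2=(1+\eta)^{-2}+e/d^2 .
\]
This is false for large $d$, which proves the upper bound.

For the lower bound, split the sequence of parameters in two. Where $\phi=\sqrt\eps$, use the constant rule $q=\sqrt\eps$. Then $\beta^m\le e^{-qm}\le e^{-d}\to0$ and $a(q)(1-a(q))=q(1-q)/(q+\delta)^2$. By Proposition~\ref{P:const}, its ratio is at least $(1-o(1))\phi$.

Where $\phi=d/m$, use the record rule with $s/(1-s)=(1-\eta)\phi$ and $L=\lceil\phi^{-2}\rceil$. Then $\eps L\le2$ and $\phi L/m\le2/d$. By \eqref{E:disc} and $n=m$, the second term in Proposition~\ref{P:record} is eventually at least a positive constant times
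\[
\eps\phi^{-2}e^{-(1-\eta)d}=\phi\,e^{\eta d}/d^3 .
\]
So it eventually exceeds $s$, and the ratio is at least $s=(1-\eta-o(1))\phi$. As $\eta$ is arbitrary, the proof is complete.\qed

\section{Proof of Theorem \ref{T:mem}}\label{A:C}

\emph{Lower bounds.} For $q=\sqrt\eps/(1+\sqrt\eps)$ we have $\beta=1-\sqrt\eps$ and $a(q)=1-q$. By Proposition~\ref{P:const},
\[
R_m^{\mathrm{st}}\ge\frac{\sqrt\eps\,\big(1-(1-\sqrt\eps)^m\big)}{(1+\sqrt\eps)^2}\ge\frac{1-1/e}4\min\{\eps m,\sqrt\eps\}.
\]
This gives the lower bounds in (b) and (c).

\emph{Upper bounds in (a) and (b).} Let $p$ have memory $K$ and ratio $r>0$. Let $\omega_0,\omega_1,\dots$ be independent and uniform on $[0,1]$. Say that round $t$ has a \emph{signal} if $\omega_t$ is below the stopping probability at the history reached in that round. The rule stops at the first signal. For $t\ge K$, the signal depends only on $\omega_t$ and $\xi_{t-K+1},\dots,\xi_t$.

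For a finitely supported $G$, let $\pi(G)$ be the probability of at least one signal in rounds $K+1,\dots,3K$. Let $\pi^*=\sup_G\pi(G)$. We have $\pi^*>0$, as otherwise the rule would never stop under $F_0$ after $K$ zeros. Since $3e<9$, we can fix $G$ with $3e\pi^*\le9\pi(G)$.

Let $P(z)$ be the probability under $\Prob_{t,z}$ of a signal in rounds $t,\dots,t+m-1$. It is the same for all $t\ge K$. Obtain $G'$ from $G$ by replacing each offer with $z$, independently with probability $1/(3K)$. With probability $\frac13(1-\frac1{3K})^{3K-1}\ge\frac1{3e}$, exactly one of the first $3K$ offers is replaced and it lies in rounds $K+1,\dots,2K$. Hence, for every $z$,
\begin{equation}\label{E:blind}
P(z)\le3e\,\pi(G')\le9\pi(G).
\end{equation}

Now start from a cascade with $\theta<r$ whose parameter $w$ is above the support of $G$. Put $r'=r-\theta$ and $Q_t=\Prob_{t,z}(t\le\tau<t+m)$. For $t<K$ we have $Q_t\le(1-r')^{\min\{t,m\}}$. For $t\ge K$, let $j=\lfloor(t-K)/(3K)\rfloor$, and divide rounds $1,\dots,3Kj$ into $j$ segments of length $3K$. The event $\{t\le\tau<t+m\}$ requires that
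\begin{enumerate}
\item[(i)] $\omega_0,\dots,\omega_{m-1}\ge r'$;
\item[(ii)] none of the $j$ segments has a signal in its last $2K$ rounds;
\item[(iii)] there is a signal in rounds $t,\dots,t+m-1$.
\end{enumerate}
These requirements, and those for different segments in (ii), involve disjoint sets of independent variables. So $Q_t\le(1-r')^m(1-\pi(G))^jP(z)$. Each value of $j$ occurs for $3K$ values of $t$, so \eqref{E:blind} gives $\sum_{t\ge K}Q_t\le27K(1-r')^m$. By Lemma~\ref{L:prize}, letting $\theta\to0$,
\[
r\le\eps\Big(\sum_{t=1}^{K-1}(1-r)^{\min\{t,m\}}+27K(1-r)^m\Big).
\]
The right-hand side is at most $28K\eps$, which proves (a). If $K=m$, it is also at most $\eps(1+27/e)/r\le11\eps/r$. So $r\le\sqrt{11\eps}$, which together with (a) proves (b).

\emph{Upper bound in (c).} Let $m=1$. A stationary rule stops with probability $f(x)$ when the current offer is $x$. Let $A=\sup f$. Apply Lemma~\ref{L:prize} to the history $(x_0,w)$ and the environment that always yields $w$, and choose $w$ so that $f(w)\to A$. We obtain
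\[
R_p\le\eps\sum_{t\ge1}\delta^{t-1}(1-A)^tA=\frac{\eps A(1-A)}{A+\eps(1-A)}\le\frac{\eps}{(1+\sqrt\eps)^2}.
\]
The last step is trivial for $A\in\{0,1\}$. Otherwise it follows from the Cauchy--Schwarz inequality $\frac1{1-A}+\frac\eps A\ge(1+\sqrt\eps)^2$.\qed

\end{document}
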